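# Optimal ADMM-type Methods for Partially Strongly Monotone Generalized Nash Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Börgens and Kanzow proved weak convergence of a regularized ADMM for $N$-player games with a joint linear constraint. They assume that a KKT point exists, that the game is strongly monotone in the first $N-1$ players, and that each partial gradient is Lipschitz continuous in the strategies of the later players. We determine the optimal rate of convergence under these assumptions. We count Gauss–Seidel sweeps, in each of which every player solves one convex subproblem exactly. A method that first raises and then lowers its penalty parameter reaches a KKT residual of order $k^{-2}$ in $k$ sweeps, and no deterministic method based on such subproblems has a better worst-case order. Neither a potential nor a zero-sum structure is required.

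An adaptive version attains the same order without knowing any constant of the game. All its iterates, including the multipliers, converge strongly. It also has the optimal order $k^{-1}$ on merely monotone games and converges linearly under a local error bound. Under a Slater condition, we obtain rates for state-constrained elliptic games whose multipliers need not lie in the Hilbert space.

## 1 Introduction

This paper deals with the generalized Nash equilibrium problem (GNEP) in which player $\nu\in\{1,\dots,N\}$, $N\ge2$, solves

$$
\min_{x_\nu\in\mathcal X_\nu}\ \theta_\nu(x_\nu,x_{-\nu})+\varphi_\nu(x_\nu)\quad\text{s.t.}\quad\sum_{i=1}^N A_ix_i=b. \tag{1}
$$

The set $\mathcal X_\nu$ lies in a real Hilbert space $\mathcal H_\nu$, the operator $A_\nu$ maps $\mathcal H_\nu$ into a real Hilbert space $\mathcal K$, and $x_{-\nu}$ collects the strategies of the rivals of player $\nu$. We abbreviate

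$$
\mathcal H:=\prod_\nu\mathcal H_\nu,\quad \mathcal X:=\prod_\nu\mathcal X_\nu,\quad Ax:=\sum_\nu A_\nu x_\nu,\quad A_{-N}x_{-N}:=\sum_{\nu<N}A_\nu x_\nu,\quad \varphi(x):=\sum_\nu\varphi_\nu(x_\nu).
$$

Börgens and Kanzow [2] solve (1) by a regularized alternating direction method of multipliers (ADMM). Their assumptions are unusual in two respects. Strong monotonicity is required only in $x_{-N}$, so the last player may be a slack variable or have linear costs. Lipschitz continuity of $\nabla_{x_\nu}\theta_\nu$ is required only in $x_{\nu+1},\dots,x_N$.

Their analysis gives no rate, and only weak convergence of $x_N$ and of the multiplier. Even their adaptive method needs an a priori bound that involves the constants of the game. With fixed parameters, the worst-case KKT residual of their method is of order $k^{-1/2}$, see Remark 4.8.

Later decomposition methods remove strong monotonicity. Sun, Wang, and Zhao [23] treat monotone, globally Lipschitz games by a symmetric Gauss–Seidel scheme. Latafat, Tatarenko, and Bemporad [14] keep the joint constraint in the subproblem and obtain residuals of order $k^{-1/2}$, with step sizes limited only by the coupling between players. For monotone Lipschitz inclusions, anchoring gives the optimal order $k^{-1}$ [3, 16, 26], and [5] is parameter-free up to a logarithm.

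The faster rates known to us need additional structure. The order $k^{-2}$ is available for optimization and saddle point problems with one strongly convex block [4, 6, 17, 25], in some cases up to logarithms. For separable optimization problems, it can be obtained for the residual by applying [13, 15] to a dual function. A general game has neither a saddle function nor a dual function. Jordan, Lin, and Zampetakis [9] accelerate penalty methods for GNEPs, with logarithmic losses, when the pseudo-gradient is Lipschitz and strongly monotone in all players.

Our aim is to show that the assumptions of [2] alone permit full acceleration. Let $\rho\ge0$ be the partial modulus, $M\ge\rho$ a bound on the coupling, and $R$ the initial distance to the set of KKT points. We prove the following.

- If $\rho$ and $M$ are known, $2n$ sweeps give a KKT residual of at most $13M^2R/(n(4M+\rho n))$ (Theorem 4.6).
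- For deterministic methods, this is optimal up to an absolute factor, for all $0\le\rho\le M$ (Theorem 4.7).
- An adaptive method achieves the same complexity, up to an absolute factor and an additive squared logarithm, without knowing $\rho$, $M$, or $R$. It converges strongly, and linearly under an error bound (Theorem 5.5).
- For $\rho>0$, a Hölder-type condition can replace the existence of a multiplier, at the price of a slower rate (Theorem 6.1).

Several ingredients come from earlier work. Giving the quadratic penalty to the last block only goes back to Tseng [24]. Our first pass combines the parameter growth of Chambolle and Pock [4] with the anchored extrapolation of [3, 16, 26]. Appending a second phase that reduces the gradient is an idea from convex minimization [10, 19], where it is related to time reversal [11]. The adaptive method uses doubling, Tikhonov regularization, and inexact proximal steps [22]. The new elements are Lemmas 4.4 and 4.5, which carry out both phases for a Gauss–Seidel sweep without any use of function values.

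Section 2 collects facts on monotone operators, and Section 3 states the assumptions. Section 4 treats known constants and the lower bound. The adaptive method follows in Section 5, problems without multipliers in Section 6, and final remarks in Section 7.

## 2 Preliminaries

### 2.1 Monotone Operators

Let $T$ be maximally monotone on a real Hilbert space. For $\sigma\ge0$ and a point $a$, put

$$
T_{\sigma,a}(w):=T(w)+\sigma(w-a).
$$

If $\sigma>0$, this operator has exactly one zero $J_\sigma(a)$, and $J_\sigma$ is nonexpansive.

**Lemma 2.1.** *Let $\sigma>0$.*

(a) *If $u\in T_{\sigma,a}(w)$, then $\|w-J_\sigma(a)\|\le\|u\|/\sigma$.*

(b) *The function $\sigma\mapsto\|J_\sigma(a)-a\|$ is nonincreasing.*

(c) *If $\operatorname{zer}T\ne\emptyset$, then $\|J_\sigma(a)-a\|\le\operatorname{dist}(a,\operatorname{zer}T)$. As $\sigma\downarrow0$, the point $J_\sigma(a)$ converges strongly to the projection of $a$ onto $\operatorname{zer}T$.*

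(d) *As $\sigma\to\infty$, the point $J_\sigma(a)$ converges strongly to the projection of $a$ onto $\overline{\operatorname{dom}T}$.*

*Proof.* Part (a) follows from strong monotonicity. For (c) and (d), see [1, Chapter 23]. For (b), let $\sigma<\sigma'$ and let $r,r'$ be the corresponding norms. Monotonicity and the Cauchy–Schwarz inequality give $(r-r')(\sigma r-\sigma'r')\le0$, which excludes $r<r'$. □

The next statement is known from semigroup theory, cf. [12]. We include a short proof.

**Lemma 2.2.** *Let $B$ be maximally monotone, and let $C$ be single-valued, everywhere defined, and continuous. If $B+C$ is monotone, then it is maximally monotone.*

*Proof.* Let $(w,v)$ be monotonically related to the graph of $B+C$, and let $p$ be the projection of $w$ onto $\overline{\operatorname{dom}B}$. Using the resolvents of $B$, put $w_\sigma:=J_\sigma(w+\sigma^{-1}(v-C(p)))$. Then $w_\sigma\to p$ as $\sigma\to\infty$, and

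$$
b_\sigma:=\sigma(w-w_\sigma)+v-C(p)\in B(w_\sigma).
$$

The inequality $\langle b_\sigma+C(w_\sigma)-v\mid w_\sigma-w\rangle\ge0$ gives

$$
\sigma\|w_\sigma-w\|\le\|C(w_\sigma)-C(p)\|\to0.
$$

Hence $p=w$ and $b_\sigma\to v-C(w)$. Since the graph of $B$ is closed, $v\in B(w)+C(w)$. □

### 2.2 A Basic Identity

For a bounded, self-adjoint, strongly monotone linear operator $S$, write $\|q\|_S^2:=\langle Sq\mid q\rangle$. Expanding the last term shows that, for all $u$ and $q$,

$$
\|u\|_{S^{-1}}^2=2\langle u\mid q\rangle-\|q\|_S^2+\|u-Sq\|_{S^{-1}}^2. \tag{2}
$$

## 3 Generalized Nash Equilibrium Problems

### 3.1 Reformulation as an Inclusion

Let $P(x):=(\nabla_{x_\nu}\theta_\nu(x))_{\nu=1}^N$ be the pseudo-gradient. A feasible point $x^*$ is a *variational equilibrium* if, for some $g^*\in\partial\varphi(x^*)$, we have $\langle g^*+P(x^*)\mid x-x^*\rangle\ge0$ for all feasible $x$. For $w=(x,\mu)\in\mathcal H\times\mathcal K$, define

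$$
T(w):=\begin{pmatrix}\partial\varphi(x)+P(x)+A^*\mu+N_{\mathcal X}(x)\\ b-Ax\end{pmatrix},
$$

where $N_{\mathcal X}$ is the normal cone. The elements of $\mathcal W^*:=\operatorname{zer}T$ are the *variational KKT points*. Their $x$-parts are variational equilibria and therefore solve (1), see [2, Section 3.1].

The *KKT residual* of $w$ is $\operatorname{dist}(0,T(w))$. It bounds the constraint violation and the stationarity error of every player. Our methods compute an element of $T(w)$ along with $w$, so their accuracy can be checked.

### 3.2 Assumptions

The following conditions are in force from now on.

**Assumption 3.1.**

(U) Each $\mathcal X_\nu$ is nonempty, closed, and convex, and each $A_\nu$ is linear and bounded. Each $\varphi_\nu:\mathcal H_\nu\to\mathbb R$ is convex and lower semicontinuous. Each $\theta_\nu$ is convex and Fréchet differentiable in $x_\nu$, and $P$ is continuous.

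(S) There is a $\rho\ge0$ such that, for all $x,x'\in\mathcal H$, $g\in\partial\varphi(x)$, and $g'\in\partial\varphi(x')$,
$$
\langle g+P(x)-g'-P(x')\mid x-x'\rangle\ge\rho\|x_{-N}-x'_{-N}\|^2 .
$$

(L) For $\nu<N$, the map $\nabla_{x_\nu}\theta_\nu$ is $L_\nu$-Lipschitz continuous in $(x_{\nu+1},\dots,x_N)$, uniformly in $(x_1,\dots,x_\nu)$.

This is [2, Assumption 3.8], except that we also allow $\rho=0$. We fix $M>0$ with

$$
M\ge\rho,\qquad M^2\ge\sum_{\nu<N}L_\nu^2+\|A_{-N}\|^2 .
$$

This constant involves neither $A_N$ nor the dependence of a player on its own or earlier strategies.

Let $\Pi(x,\mu):=(x_1,\dots,x_{N-1},0,0)$. The terms containing $A$ cancel in the monotonicity inequality. Thus (S) gives

$$
\langle v-v'\mid w-w'\rangle\ge(\rho+\sigma)\|\Pi(w-w')\|^2\qquad\text{for }v\in T_{\sigma,a}(w),\ v'\in T_{\sigma,a}(w'). \tag{3}
$$

Moreover, $T-(P,0)$ is the sum of a convex subdifferential and a continuous monotone affine map, so it is maximally monotone. By Lemma 2.2, so is $T$, even if $P$ itself is not monotone.

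## 4 ADMM Method with Prescribed Regularization

### 4.1 Statement of Algorithm

A *sweep* has three inputs: a forecast $\hat w=(\hat x,\hat\mu)$, a center $\zeta=(\zeta_1,\dots,\zeta_N,\zeta_\mu)$, and an operator $\Gamma=\gamma\Pi+\beta^{-1}(I-\Pi)$ with $\gamma,\beta>0$. For $\nu=1,\dots,N-1$, it computes

$$
\begin{aligned}
x_\nu^+:=\arg\min_{x_\nu\in\mathcal X_\nu}\Big\{&\varphi_\nu(x_\nu)+\theta_\nu(x_1^+,\dots,x_{\nu-1}^+,x_\nu,\hat x_{\nu+1},\dots,\hat x_N)\\
&+\langle\hat\mu\mid A_\nu x_\nu\rangle+\tfrac\gamma2\|x_\nu-\zeta_\nu\|^2\Big\}.
\end{aligned} \tag{4a}
$$

It then updates the last player and the multiplier:

$$
\begin{aligned}
x_N^+:=\arg\min_{x_N\in\mathcal X_N}\Big\{&\varphi_N(x_N)+\theta_N(x_N,x_{-N}^+)+\langle\zeta_\mu\mid A_Nx_N\rangle\\
&+\tfrac\beta2\|A_{-N}x_{-N}^++A_Nx_N-b\|^2+\tfrac1{2\beta}\|x_N-\zeta_N\|^2\Big\},
\end{aligned} \tag{4b}
$$

$$
\mu^+:=\zeta_\mu+\beta(Ax^+-b). \tag{4c}
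$$

The subproblems are strongly convex, so $w^+:=(x^+,\mu^+)$ is well defined. Define the error $e$ by $e_N:=0$, $e_\mu:=0$, and

$$
e_\nu:=\nabla_{x_\nu}\theta_\nu(x^+)-\nabla_{x_\nu}\theta_\nu(x_1^+,\dots,x_\nu^+,\hat x_{\nu+1},\dots,\hat x_N)+A_\nu^*(\mu^+-\hat\mu)\qquad(\nu<N).
$$

The sweep returns $w^+$ and

$$
v^+:=e-\Gamma(w^+-\zeta). \tag{5}
$$

**Lemma 4.1.** *We have $v^+\in T(w^+)$, $e=\Pi e$, and $\|e\|\le M\|w^+-\hat w\|$.*

*Proof.* The rows of the inclusion are the optimality conditions of (4a) and (4b), together with (4c). The identity $e=\Pi e$ holds by definition. By (L),

$$
\|e\|\le\Big(\sum_{\nu<N}L_\nu^2\Big)^{1/2}\|x^+-\hat x\|+\|A_{-N}\|\,\|\mu^+-\hat\mu\|,
$$

and the Cauchy–Schwarz inequality gives the last claim. □

A *sweep for $T_{\sigma,a}$* performs (4) with the operator $\Gamma+\sigma I$ and the center $(\Gamma+\sigma I)^{-1}(\Gamma\zeta+\sigma a)$. It returns (5) with the original $\Gamma$ and $\zeta$. Lemma 4.1 then holds with $T_{\sigma,a}$ in place of $T$. Positive $\sigma$ will be needed only in Section 5.

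**Algorithm 4.2.** *(Two-Pass ADMM Method for $T_{\sigma,a}$)*

(S.0) Choose $w^0\in\mathcal H\times\mathcal K$, an integer $n\ge1$, and estimates $\hat M>0$, $\hat\rho\in[0,\hat M]$. Set $v^0:=0$, $\tau_0:=0$, and, for $j\ge0$,
$$
\beta_j:=\frac{\sqrt{1+\hat\rho\tau_j}}{\hat M},\qquad\tau_{j+1}:=\tau_j+\beta_j,\qquad S_j:=I+\hat\rho\tau_j\Pi,\qquad\Gamma_j:=\frac{S_j}{\beta_j}.
$$

(S.1) For $k=0,\dots,n-1$, compute $(w^{k+1},v^{k+1})$ by a sweep with
$$
\Gamma=\Gamma_k,\qquad\zeta=w^k-\frac1{\tau_{k+1}}\Gamma_k^{-1}(w^k-w^0),\qquad\hat w=\zeta-\frac{\tau_k}{\tau_{k+1}}\Gamma_k^{-1}v^k.
$$

(S.2) For $k=n,\dots,2n-1$, put $j:=2n-1-k$ and compute $(w^{k+1},v^{k+1})$ by a sweep with
$$
\Gamma=\Gamma_j,\qquad\zeta=w^k,\qquad\hat w=w^k-\beta_jS_{j+1}^{-1}v^k.
$$

(S.3) Return $(w^{2n},v^{2n})$.

For $\sigma=0$, the penalty parameter is $\beta_j$. The first $N-1$ players have regularization $\hat M^2\beta_j$, whereas the last player has $1/\beta_j$. If $\hat\rho>0$, then $\beta_j$ grows essentially linearly during (S.1). Step (S.2) runs through the same values in reverse order.

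We call a sweep *regular* if

$$
\|e\|\le\hat M\|w^+-\hat w\|. \tag{6}
$$

This inequality can be tested, and it always holds when $\hat M\ge M$.

### 4.2 Convergence

We first estimate the sum of the penalty parameters.

**Lemma 4.3.** *It holds that $\tau_n\ge n(4\hat M+\hat\rho n)/(5\hat M^2)$.*

*Proof.* Put $s_j:=\hat M\beta_j\ge1$ and $q:=\hat\rho/\hat M\le1$. Then $s_{j+1}^2=s_j^2+qs_j\ge(s_j+2q/5)^2$, so $s_j\ge1+2qj/5$. Summation gives $\hat M\tau_n\ge n+qn(n-1)/5\ge n(4+qn)/5$. □

In the next two lemmas, we assume that $\hat\rho\le\rho+\sigma$ and that all sweeps are regular. Consider the sweep from $w^k$ to $w^{k+1}$. Let $\Gamma_j$ be its operator, and put

$$
p:=(w^k-w^{k+1})/\beta_j,\qquad\delta:=w^{k+1}-\hat w .
$$

For $k\ge1$, inequality (3) yields

$$
\langle v^{k+1}-v^k\mid p\rangle\le-\hat\rho\beta_j\|\Pi p\|^2. \tag{7}
$$

Since $e=\Pi e$, regularity and the definition of $\beta_j$ yield

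$$
\|e\|_{S_{j+1}^{-1}}\le\|e\|_{S_j^{-1}}=\frac{\|e\|}{\hat M\beta_j}\le\frac{\|\delta\|_{S_j}}{\beta_j}\le\frac{\|\delta\|_{S_{j+1}}}{\beta_j}. \tag{8}
$$

The first pass makes the residual small in a weighted norm.

**Lemma 4.4.** *For every zero $w^*$ of $T_{\sigma,a}$,*

$$
\tau_n\|v^n\|_{S_n^{-1}}\le(1+\sqrt2)\|w^0-w^*\|,\qquad\hat\rho\tau_n\|\Pi(w^n-w^*)\|^2\le\|w^0-w^*\|^2 .
$$

*Proof.* Let $z^k:=w^k-w^0$ and $U^k:=\tau_kv^k+z^k$. We claim that

$$
\|U^k\|_{S_k^{-1}}^2\le\|z^k\|^2\qquad(0\le k\le n). \tag{9}
$$

Both sides vanish for $k=0$. Fix $k<n$, drop the index $k$, and mark the index $k+1$ by a plus sign.

Equation (5) reads $v^+=e+Sp-z/\tau_+$. Since $z^+=z-\beta p$ and $\tau_+S-\beta I=\tau S_+$, it follows that

$$
U^+-\tau S_+p=\tau_+e.
$$

The forecast equals $\hat w=w-(\beta/\tau_+)S^{-1}U$, and hence

$$
U-\tau_+Sp=(\tau_+/\beta)S\delta .
$$

Apply (2) to $(U^+,S_+)$ with $q=\tau p$, and to $(U,S)$ with $q=\tau_+p$. By (8), the remainder term in the first identity is at most that in the second. Therefore

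$$
\|U^+\|_{S_+^{-1}}^2-\|U\|_{S^{-1}}^2\le2\langle\tau U^+-\tau_+U\mid p\rangle+\tau_+^2\|p\|_S^2-\tau^2\|p\|_{S_+}^2 .
$$

The definitions give

$$
\begin{aligned}
\tau U^+-\tau_+U&=\tau\tau_+(v^+-v)-\beta z-\tau\beta p,\\
\tau_+^2\|p\|_S^2-\tau^2\|p\|_{S_+}^2&=\beta(\tau+\tau_+)\|p\|^2+\hat\rho\beta\tau\tau_+\|\Pi p\|^2 .
\end{aligned}
$$

The right-hand side of the preceding inequality thus equals

$$
\tau\tau_+\big(2\langle v^+-v\mid p\rangle+\hat\rho\beta\|\Pi p\|^2\big)-2\beta\langle z\mid p\rangle+\beta^2\|p\|^2 .
$$

The first term is zero for $k=0$ and nonpositive for $k\ge1$ by (7). The other two add up to $\|z^+\|^2-\|z\|^2$. This proves (9).

Now take $k=n$, again without the index. Put $d:=w^n-w^*$ and $z^*:=w^*-w^0$, so that $z=z^*+d$. By (3), we have $\langle U-z\mid d\rangle\ge\hat\rho\tau\|\Pi d\|^2$. Equivalently, $\langle z^*\mid d\rangle\le\langle U\mid d\rangle-\|d\|_S^2$. Inserting this into (9) gives

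$$
\|U\|_{S^{-1}}^2\le\|z^*\|^2+2\langle U\mid d\rangle-\|d\|_S^2-\hat\rho\tau\|\Pi d\|^2 .
$$

By (2), this means

$$
\|U-Sd\|_{S^{-1}}^2+\hat\rho\tau\|\Pi d\|^2\le\|z^*\|^2, \tag{10}
$$

which contains the second assertion. Finally,

$$
\tau v=(U-Sd)+\hat\rho\tau\Pi d-z^*,\qquad\|\hat\rho\tau\Pi d\|_{S^{-1}}\le\sqrt{\hat\rho\tau}\,\|\Pi d\|.
$$

The triangle inequality and (10) give the first assertion. □

For $\hat\rho>0$, the weighted norm discounts the residuals of the first $N-1$ players by a factor of order $n$. Lemma 4.4 therefore bounds these residuals only by $O(1/n)$. The second pass removes the weight without any loss.

**Lemma 4.5.** *It holds that $\|v^{2n}\|\le\|v^n\|_{S_n^{-1}}$.*

*Proof.* A sweep in (S.2) satisfies $v^{k+1}-S_jp=e$ and $v^k-S_{j+1}p=S_{j+1}\delta/\beta_j$. Using (2) twice with $q=p$, we obtain

$$
\|v^{k+1}\|_{S_j^{-1}}^2-\|v^k\|_{S_{j+1}^{-1}}^2=2\langle v^{k+1}-v^k\mid p\rangle+\hat\rho\beta_j\|\Pi p\|^2+\|e\|_{S_j^{-1}}^2-\frac{\|\delta\|_{S_{j+1}}^2}{\beta_j^2}.
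$$

This is nonpositive by (7) and (8). Sum over $k$ and use $S_0=I$. □

Lemmas 4.3–4.5 prove our first main result.

**Theorem 4.6.** *Let Assumption 3.1 hold, and let $w^*=(x^*,\mu^*)$ be a zero of $T_{\sigma,a}$. If $\hat\rho\le\rho+\sigma$ and all sweeps of Algorithm 4.2 are regular, then $v^{2n}\in T_{\sigma,a}(w^{2n})$ and*

$$
\|v^{2n}\|\le\frac{13\,\hat M^2\,\|w^0-w^*\|}{n(4\hat M+\hat\rho n)}. \tag{11}
$$

*In particular, suppose that $\mathcal W^*\neq\emptyset$, and take $\sigma=0$, $\hat M=M$, $\hat\rho=\rho$. With $R:=\operatorname{dist}(w^0,\mathcal W^*)$, we have*

$$
\operatorname{dist}(0,T(w^{2n}))\le\frac{13M^2R}{n(4M+\rho n)}.
$$

*If also $\rho>0$, then all KKT points have the same $x_{-N}^*$, and $\|x^n_{-N}-x^*_{-N}\|\le\sqrt5\,MR/(\rho n)$.*

### 4.3 Optimality of the Rate

We use a generous oracle. In one *call*, a method names a player $\nu$ and strategies $x_{-\nu}$, and receives the entire function $\theta_\nu(\cdot,x_{-\nu})$. All other data of (1) are known to it. One call therefore suffices to solve any regularized or augmented subproblem of that player. For $N=2$, a sweep including the computation of $e$ takes three calls.

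The proof below adapts the chain construction of [18, 20].

**Theorem 4.7.** *Let $M,R>0$, $0\le\rho\le M$, and $k\ge1$. For every deterministic method that makes at most $k$ calls, there is a two-player game on $\ell^2\times\ell^2$ with the following properties. It satisfies Assumption 3.1 with constants $\rho$ and $M$, and it has a KKT point $w^*$ with $\|w^*\|\le R$. The output $w$ of the method satisfies*

$$
\operatorname{dist}(0,T(w))\ge\frac{M^2R}{16k(M+\rho k)},\qquad\|x_1-x_1^*\|\ge\frac{MR}{6(M+\rho k)} .
$$

*Proof.* Take $\mathcal X_\nu=\ell^2$, $\varphi=0$, and $\mathcal K=\{0\}$. Put

$$
n:=2k,\qquad c:=M/2,\qquad\alpha:=\frac{c^2R}{\sqrt n\,(c+\rho n)}.
$$

For orthonormal families $p_1,\dots,p_n$ and $q_1,\dots,q_n$, with $q_{n+1}:=0$, define $By:=\sum_{i=1}^n\langle q_i-q_{i+1}\mid y\rangle p_i$ and

$$
\theta_1(x):=\tfrac\rho2\|x_1\|^2+c\langle Bx_2\mid x_1\rangle,\qquad\theta_2(x):=-\langle cB^*x_1+\alpha q_1\mid x_2\rangle .
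$$

The coupling is skew and $\|B\|\le2$, so Assumption 3.1 holds with $L_1=M$. The point

$$
x_1^*=-\frac\alpha c\sum_{i=1}^np_i,\qquad x_2^*=\frac{\rho\alpha}{c^2}\sum_{i=1}^n(n+1-i)q_i
$$

is a zero of $T$. Its norm is at most $\alpha\sqrt n\,(1/c+\rho n/c^2)=R$.

We may assume that exactly $k$ calls are made, and we choose the two families during the run. When call $j$ is made, choose $p_j$ and $q_j$ orthogonal to all vectors submitted in calls $1,\dots,j$. The answer to call $j$ then depends only on $p_i,q_i$ with $i\le j$. After the output $(x_1,x_2)$ is announced, choose the remaining vectors orthogonal to all submitted vectors and to $x_1,x_2$. The resulting game is consistent with every answer.

Since $\langle p_n\mid x_1\rangle=0$, we have

$$
\Big\langle cB^*x_1+\alpha q_1\Bigm|\sum_{i=1}^nq_i\Big\rangle=\alpha.
$$

The residual is thus at least $\alpha/\sqrt n=M^2R/(4k(M+4\rho k))$. Since $x_1$ is orthogonal to $p_{k+1},\dots,p_{2k}$, we also get

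$$
\|x_1-x_1^*\|\ge\frac{\alpha\sqrt k}c=\frac{MR}{\sqrt2\,(M+4\rho k)}.
$$

Both claims follow. □

**Remark 4.8.** For [2, Algorithm 4.1], Lemma 4.4 and inequality (20) of that paper imply that the best of the first $k$ residuals is $O(k^{-1/2})$. For fixed parameters $\beta,\gamma_N$, this worst-case order is exact.

To see this, decouple the first $N-1$ players and let $\mathcal X_N=\mathcal K=\mathbb R$, $\theta_N=\varphi_N=0$, $A_N=s$, and $b=0$. Each iteration divides $\gamma_Nx_N^2+\mu^2/\beta$ by $1+\beta s^2/\gamma_N$, while the residual is at least $|s|\,\|(x_N,\mu)\|$. For $s^2=\gamma_N/(\beta k)$ and a fixed $(x_N^0,\mu^0)\neq0$, the first $k$ residuals are bounded below by a constant times $k^{-1/2}$.

## 5 ADMM Method with Adaptive Regularization

### 5.1 Statement of Algorithm

Estimate (11) contains the unknown distance to a solution. For $\sigma>0$, Lemma 2.1(a) turns it into a computable test. When this test fails, condition (6) tells us which of the two estimates to correct.

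**Algorithm 5.1.** *(Approximate Resolvent $\operatorname{Res}(\sigma,a,y)$)*

(S.0) Set $\hat M:=\sigma$ and $r:=+\infty$.

(S.1) Set $\hat\rho:=\min\{r,\hat M\}$ and $n:=11\hat M/\sqrt{\hat\rho\sigma}$. Run Algorithm 4.2 for $T_{\sigma,a}$ from the starting point $y$, and call its output $(w,u)$.

(S.2) If $\|u\|\le\frac\sigma8\|w-y\|$, return $w$ and $v:=u-\sigma(w-a)$.

(S.3) If some sweep of this run was not regular, set $\hat M\leftarrow4\hat M$. Otherwise set $r\leftarrow\hat\rho/4$. Go to (S.1).

The outer method follows the Tikhonov path of its starting point. From each point computed on this path, it takes proximal steps for as long as they halve the residual. This test plays the role of the decrease condition in [2, Algorithm 5.1].

**Algorithm 5.2.** *(Adaptive Two-Pass ADMM Method)*

(S.0) Choose any $\bar w\in\mathcal H\times\mathcal K$ and $\sigma_0>0$. Put $\sigma_l:=2^{-l}\sigma_0$ for $l\geq0$, and set $y^0:=\bar w$, $j:=0$.

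(S.1) Compute $(w^{j,0},v^{j,0}):=\operatorname{Res}(\sigma_j,\bar w,y^j)$. Set $y^{j+1}:=w^{j,0}$ and $i:=0$.

(S.2) Compute $(w,v):=\operatorname{Res}(\sigma_j,w^{j,i},w^{j,i})$.

(S.3) If $\|v\|\le\frac12\|v^{j,i}\|$, set $(w^{j,i+1},v^{j,i+1}):=(w,v)$ and $i\leftarrow i+1$, and go to (S.2). Otherwise set $j\leftarrow j+1$ and go to (S.1).

The *iterates* are the points $w^{j,i}$ in the order of their computation. Those with the same $j$ form *stage $j$*. The sum $j+i$ starts at zero, increases by at most one from each iterate to the next, and is unbounded. Hence, for every $m\ge0$, there is a first iterate with $j+i=m$. We denote it and its residual vector by $(w^{[m]},v^{[m]})$.

### 5.2 Convergence

Write

$$
K(\sigma):=\frac{M}{\sqrt{\sigma(\rho+\sigma)}},\qquad R(\sigma):=\|J_\sigma(\bar w)-\bar w\| .
$$

**Lemma 5.3.** *Algorithm 5.1 stops after at most $352\,(1+K(\sigma))$ sweeps. Its output satisfies $v\in T(w)$ and*

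$$
\|v+\sigma(w-a)\|\le\tfrac\sigma8\|w-y\|,\qquad\|w-J_\sigma(a)\|\le\tfrac17\|y-J_\sigma(a)\| . \tag{12}
$$

*Proof.* Suppose that $\hat\rho\le\rho+\sigma$ and that all sweeps of a run are regular. By (11) and Lemma 2.1(a),

$$
\|u\|\le\tfrac{13}{121}\,\sigma\|y-J_\sigma(a)\|\le\tfrac19\big(\sigma\|y-w\|+\|u\|\big),
$$

so the test in (S.2) succeeds. Consequently, $r$ is reduced only when $\hat\rho>\rho+\sigma$, and $r>(\rho+\sigma)/4$ throughout. By Lemma 4.1, $\hat M$ is increased only when $\hat M<M$.

The number $q:=\hat M/\sqrt{\hat\rho\sigma}$ starts at $1$ and is multiplied by $2$ or $4$ in each execution of (S.3). In particular, $n=11q$ is an integer.

If $\sigma\ge M$, the first run succeeds. Otherwise $\hat M<4M$ and $\rho+\sigma\le2M$, so that

$$
q\le\max\Big\{\sqrt{\hat M/\sigma},\ \frac{2\hat M}{\sqrt{\sigma(\rho+\sigma)}}\Big\}\le8K(\sigma).
$$

The procedure therefore stops. Each run takes $22q$ sweeps, so the total is at most $44\max\{1,8K(\sigma)\}$.

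The first inequality in (12) is the stopping test. With Lemma 2.1(a), it gives $\|w-J_\sigma(a)\|\le\|w-y\|/8$, which implies the second. □

The next estimate does not require a solution of (1) to exist.

**Proposition 5.4.** *Every iterate of Algorithm 5.2 satisfies*

$$
\|v^{j,i}\|\le2\sigma_{j+i}R(\sigma_j),\qquad\|w^{j,i}-\bar w\|\le4R(\sigma_j). \tag{13}
$$

*In particular, $\|v^{[m]}\|\le2\sigma_mR(\sigma_m)$ and $\|w^{[m]}-\bar w\|\le4R(\sigma_m)$. The pair $(w^{[m]},v^{[m]})$ is available after at most*

$$
352\big((m+1)^2+12K(\sigma_m)\big) \tag{14}
$$

*sweeps.*

*Proof.* Put $R_j:=R(\sigma_j)$, which is nondecreasing in $j$ by Lemma 2.1(b). From (12),

$$
\|y^{j+1}-\bar w\|\le R_j+\tfrac17\big(\|y^j-\bar w\|+R_j\big).
$$

Induction gives $\|y^{j+1}-\bar w\|\le\frac43R_j$. Using (12) again, we obtain

$$
\|v^{j,0}\|\le\sigma_j\|y^{j+1}-\bar w\|+\tfrac{\sigma_j}8\|y^{j+1}-y^j\|\le\tfrac53\sigma_jR_j .
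$$

The test in (S.3) now yields the first part of (13).

For the pair $(w,v)$ computed in (S.2), estimate (12) implies

$$
\tfrac78\sigma_j\|w-w^{j,i}\|\le\|v\|\le\tfrac98\sigma_j\|w-w^{j,i}\| . \tag{15}
$$

Summing a geometric series, we get, for $i\ge1$,

$$
\|w^{j,i}-w^{j,0}\|\le\frac{16}{7\sigma_j}\|v^{j,1}\|\le\frac8{7\sigma_j}\|v^{j,0}\|\le\frac{40}{21}R_j . \tag{16}
$$

This proves the second part of (13). The bounds for $w^{[m]}$ follow because its stage index is at most $m$.

Until $w^{[m]}$ is found, stage $j\le m$ calls Algorithm 5.1 at most $m-j+1$ times. Moreover,

$$
K(\sigma_j)\le2^{-(m-j)/2}K(\sigma_m),\qquad\sum_{l\ge0}(l+1)2^{-l/2}<12.
$$

Lemma 5.3 therefore gives (14). □

We can now state the main result on the adaptive method.

**Theorem 5.5.** *Let Assumption 3.1 hold, and suppose that $\mathcal W^*\ne\emptyset$. Let $w^\dagger$ be the projection of $\bar w$ onto $\mathcal W^*$, and put $R:=\|\bar w-w^\dagger\|$. Then Algorithm 5.2 has the following properties.*

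(a) *The iterates converge strongly in $\mathcal H\times\mathcal K$ to a variational KKT point.*

(b) *For $0<\varepsilon\le\sigma_0R$, an iterate with $\|v^{j,i}\|\le\varepsilon$ is found within*
$$
C\left(\min\Big\{\frac{MR}{\varepsilon},\ M\sqrt{\frac R{\rho\varepsilon}}\Big\}+\log^2\frac{4\sigma_0R}\varepsilon\right)
$$
*sweeps, where $C$ is an absolute constant. For $\rho=0$, the minimum is its first entry.*

(c) *Suppose that, for some $\kappa>0$,*
$$
\operatorname{dist}(w,\mathcal W^*)\le\kappa\|v\|\qquad\text{for all }v\in T(w) \tag{17}
$$
*and all $w$ in a neighborhood of $w^\dagger$. Then there is a last stage $j$. In this stage, the iterates converge R-linearly, and each halving of the residual takes at most $352(1+K(\sigma_j))$ sweeps. If (17) holds whenever $\|w-\bar w\|\le4R$, then $\sigma_j\ge\min\{\sigma_0,1/(6\kappa)\}$.*

*Proof.* By (12) and Lemma 2.1(c), the point computed in (S.2) satisfies $\|w-w^{j,i}\|\le\frac87\operatorname{dist}(w^{j,i},\mathcal W^*)$. Together with (15), this gives

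$$
\|v\|\le\tfrac97\sigma_j\operatorname{dist}(w^{j,i},\mathcal W^*). \tag{18}
$$

(a) Suppose first that there is a last stage. Its residuals decrease geometrically, and by (15) so does a bound on its step lengths. The iterates thus converge strongly and R-linearly. Their limit is a zero of $T$ because the graph of $T$ is closed.

Suppose now that there are infinitely many stages. By (12),

$$
\|y^{j+1}-w^\dagger\|\le\tfrac17\|y^j-w^\dagger\|+\tfrac87\|J_{\sigma_j}(\bar w)-w^\dagger\| .
$$

The last term tends to zero by Lemma 2.1(c), so $w^{j,0}\to w^\dagger$. The first inequality in (16) and (18) give

$$
\|w^{j,i}-w^{j,0}\|\le3\operatorname{dist}(w^{j,0},\mathcal W^*)
$$

for all $i$. Hence the whole sequence converges to $w^\dagger$.

(b) Let $m$ be the smallest index with $2\sigma_mR\le\varepsilon$. Then $\sigma_m>\varepsilon/(4R)$. Apply Proposition 5.4, using $R(\sigma_m)\le R$ and $K(\sigma_m)\le\min\{M/\sigma_m,\ M/\sqrt{\rho\sigma_m}\}$.

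(c) If (17) holds at $w^{j,i}$ and $\sigma_j\kappa\le7/18$, then (18) shows that the test in (S.3) succeeds. If there were infinitely many stages, the iterates would converge to $w^\dagger$. Both conditions would then hold throughout all late stages, so such a stage could not end. Thus there is a last stage, and the rate follows from part (a) and Lemma 5.3.

Under the stronger hypothesis, (17) holds at all iterates by (13). A stage $l$ can then end only if $\sigma_l>7/(18\kappa)$, in which case $\sigma_{l+1}>1/(6\kappa)$. □

For $\rho>0$ and $\sigma_0\ge1/(6\kappa)$, the last statement bounds the cost of a halving by $O(1+M\sqrt{\kappa/\rho})$. The error bound constant thus enters only through its square root. The local condition (17) holds, for example, for finite-dimensional linear-quadratic games with polyhedral sets [21].

## 6 Application to Problems without Multipliers

### 6.1 A Hölder-type Condition

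Multipliers of pointwise state constraints are in general only measures, so $\mathcal W^*$ may be empty. We replace the existence of a KKT point by the following requirement. There are a feasible $x^*$, an element $g^*\in\partial\varphi(x^*)$, and constants $C_0>0$, $\vartheta\in(0,1]$ such that

$$
\langle g^*+P(x^*)\mid x-x^*\rangle\ge-C_0\|Ax-b\|^\vartheta\qquad\text{for all }x\in\mathcal X. \tag{19}
$$

Such an $x^*$ is a variational equilibrium. Every KKT point satisfies (19) with $\vartheta=1$.

**Theorem 6.1.** *Let Assumption 3.1 hold with $\rho>0$, and suppose that (19) holds. Let $(w,v)$, with $w=(x,\mu)$, be the latest pair $(w^{[m]},v^{[m]})$ available after $k$ sweeps of Algorithm 5.2. Then, as $k\to\infty$,*

$$
\|Ax-b\|\le\|v\|=O\big(k^{-2/(2-\vartheta)}\big),\qquad\|x_{-N}-x^*_{-N}\|=O\big(k^{-\vartheta/(2-\vartheta)}\big).
$$

*Proof.* For any $v\in T(w)$, the multiplier terms cancel in $\langle v\mid w-(x^*,0)\rangle$. Hence (S) and (19) imply

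$$
\rho\|x_{-N}-x^*_{-N}\|^2\le\langle v\mid w-(x^*,0)\rangle+C_0\|v\|^\vartheta . \tag{20}
$$

Put $D:=\|\bar w-(x^*,0)\|$. Taking $w=J_\sigma(\bar w)$ and $v=\sigma(\bar w-w)$ in (20), we obtain

$$
\sigma R(\sigma)^2\le\sigma R(\sigma)D+C_0(\sigma R(\sigma))^\vartheta .
$$

Either $R(\sigma)\le2D$, or $\sigma R(\sigma)^2\le2C_0(\sigma R(\sigma))^\vartheta$. In both cases,

$$
R(\sigma)=O\big(\sigma^{-(1-\vartheta)/(2-\vartheta)}\big)\qquad\text{as }\sigma\downarrow0.
$$

Proposition 5.4 and (20) now give

$$
\|v^{[m]}\|=O\big(\sigma_m^{1/(2-\vartheta)}\big),\qquad\|x^{[m]}_{-N}-x^*_{-N}\|^2=O\big(\sigma_m^{\vartheta/(2-\vartheta)}\big).
$$

Since $w^{[m+1]}$ is not yet available after $k$ sweeps, (14) yields $k=O(\sigma_m^{-1/2})$. That is, $\sigma_m=O(k^{-2})$. □

### 6.2 Elliptic Optimal Control GNEPs

We turn to the model of [8] and [2, Section 6.1]. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $E$ be the solution operator of the Poisson equation with zero boundary values. Player $\nu<N$ chooses $u_\nu$ in a nonempty, bounded, closed, convex set $\mathcal U_\nu\subset L^2(\Omega)$. With $y(u):=E\sum_{i<N}u_i$, the player solves

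$$
\min_{u_\nu\in\mathcal U_\nu}\ \tfrac12\|y(u)-y_\nu^d\|^2_{L^2}+\tfrac{\alpha_\nu}2\|u_\nu\|^2_{L^2}\quad\text{s.t.}\quad y(u)\le\psi,
$$

where $\alpha_\nu>0$.

We add a player $N$ with zero cost who chooses a slack $s\ge0$. The constraint becomes $y(u)+s=\psi$ in $\mathcal K=L^2(\Omega)$. Assumption 3.1 holds with $\rho=\min_\nu\alpha_\nu$, and (4b) reduces to a pointwise projection.

**Corollary 6.2.** *Suppose that $E:L^2(\Omega)\to C^{0,\lambda}(\overline\Omega)$ is bounded and $\psi\in C^{0,\lambda}(\overline\Omega)$, where $0<\lambda\le1$. Suppose also that $y(\bar u)\le\psi-\eta$ for some $\bar u\in\prod_\nu\mathcal U_\nu$ and $\eta>0$. Let $u^*$ be the variational equilibrium. Then the controls $u$ selected in Theorem 6.1 satisfy*

$$
\|u-u^*\|_{L^2}=O\big(k^{-\lambda/(\lambda+d)}\big),\qquad\|(y(u)-\psi)_+\|_{L^2}=O\big(k^{-(2\lambda+d)/(\lambda+d)}\big).
$$

*Proof.* The pseudo-gradient $F$ of the controlling players is continuous and strongly monotone, so $u^*$ exists and is unique. We verify (19) by an argument familiar from Moreau–Yosida regularization [7].

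Take any $u\in\prod_\nu\mathcal U_\nu$ and $s\ge0$, and put $t:=\|(y(u)-\psi)_+\|_\infty$. The control $u+\frac t{t+\eta}(\bar u-u)$ is feasible. Inserting it into the variational inequality for $u^*$ gives

$$
\langle F(u^*)\mid u-u^*\rangle\ge-C_1t,
$$

with $C_1$ independent of $u$.

The functions $y(u)-\psi$ are bounded in $C^{0,\lambda}(\overline\Omega)$, say by $H>0$. If $t>0$, then $y(u)-\psi\ge t/2$ within distance $(t/(2H))^{1/\lambda}$ of a maximum point. Since $\Omega$ is Lipschitz, there is a $c>0$ independent of $u$ with

$$
c\,t^{2+d/\lambda}\le\|(y(u)-\psi)_+\|_{L^2}^2\le\|y(u)+s-\psi\|_{L^2}^2 .
$$

Thus (19) holds with $\vartheta=2\lambda/(2\lambda+d)$, and Theorem 6.1 applies. □

On the unit square with Lipschitz continuous $\psi$, every $\lambda<1$ is admissible. The two exponents are then arbitrarily close to $1/3$ and $4/3$.

## 7 Final Remarks

Under the assumptions of [2], the optimal worst-case order of the KKT residual for deterministic player-wise methods is $k^{-2}$. It can be attained without knowing any constant of the game. The methods that attain it differ from those of [2] in three ways:

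- Players respond to a forecast of their successors and of the multiplier.
- Only the last player carries the quadratic penalty.
- The regularization of the last player moves in the opposite direction to that of the others.

Our bounds count exact solutions of the players' subproblems and do not include the work needed for these solutions. The lower bound does not cover randomized methods, and we do not claim that the exponents in Section 6 are optimal for $\vartheta<1$. The absolute constants have not been optimized, and no numerical experiments were carried out.
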